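# On the Size of the Region Where the Simple Bayesian Classifier Is Globally Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domingos and Pazzani showed that the simple Bayesian classifier makes the optimal decision on a single example in half of a three-dimensional parameter space, and on all examples when the concept is a conjunction or a disjunction. This article measures the set of all problems on which it is optimal for every example. With two classes and $a$ attributes of $v$ values each, that set fills a fraction $2^{-v^a+\Theta(a^2v\log v)}$ of the probability simplex. The implied constant tends to $1/2$ as first $v$ and then $a$ grow, and no rule based on the same statistics has a larger limiting constant. The number of concepts learned without error from uniformly distributed examples is $2^{\Theta(a^2v\log v)}$. For Boolean attributes, this replaces the $2^{O(a)}$ conjunctions and disjunctions by $2^{\Theta(a^2)}$ concepts. Even so, the classifier is optimal on a vanishing fraction of the linearly separable Boolean problems.

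**Keywords:** naive Bayesian classifier, zero-one loss, global optimality, threshold functions, probability simplex

## 1. Introduction

A classification problem is a joint distribution $P$ of an example $x$ and a class $y$. Here the classes are $\pm1$, and an example consists of $a\ge2$ attributes with values in $\{0,\dots,v-1\}$, where $v\ge2$. There are thus $N=v^a$ examples. The simple, or naive, Bayesian classifier chooses the class that maximizes

$$P(y)\prod_{j=1}^aP(x_j\mid y).\tag{1}$$

It is *locally optimal* at $x$ if this class maximizes $P(y\mid x)$, and *globally optimal* if it is locally optimal at every example.

Independence of the attributes given the class guarantees global optimality. The main result of Domingos and Pazzani (1997, Theorem 1 and Corollary 1) is that local optimality needs much less. They describe an example by its true posterior and the two values of Expression 1, and prove that the classifier is locally optimal on half of these triples. That result concerns one example at a time, and it treats as free three quantities that are all determined by $P$. It leaves open how large the set of problems solved optimally is.

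This article answers that question. Let $V$ be the fraction of the simplex of problems on which the classifier is globally optimal. A fixed guess at all $N$ labels is optimal on a fraction $2^{-N}$, so the quantity of interest is the *gain* $G=2^NV$. Writing $\log$ for the base-two logarithm, we prove that

$$\log G=\Theta(a^2v\log v)\qquad\text{as }N\to\infty,$$

with absolute constants. For each fixed $a$ we also prove that

$$\frac{a^2}2-9a\;\le\;\liminf_{v\to\infty}\frac{\log G}{v\log v}\;\le\;\limsup_{v\to\infty}\frac{\log G}{v\log v}\;\le\;\frac{a^2}2-\frac a2 .$$

The upper bounds hold for every rule that sees only the tables $P(x_j,y)$. The same methods give the order of the logarithm of the number of concepts that the classifier learns exactly.

Section 2 reviews earlier work, and Section 3 presents the example behind our first construction. Section 4 treats local optimality. Section 5 bounds the region of global optimality from both sides, and Section 6 identifies regimes in which the bounds meet.

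## 2. Optimality of the Bayesian classifier in earlier work

Besides their local result, Domingos and Pazzani (1997) proved global optimality for conjunctions and disjunctions, of which there are at most $2\cdot3^a$. They also observed that linear separability is necessary but not sufficient. Zuev (1989) showed that there are $2^{(1-o(1))a^2}$ linearly separable Boolean concepts, so these results leave a wide gap.

Zhang, Ling, and Zhao (2000) gave conditions for a separable concept to be learned under uniform sampling, and showed that the sampling distribution matters. Jaeger (2003) proved that every separable concept is represented by some Bayesian classifier. His result allows the parameters to be chosen freely, whereas here they are the marginals of the problem itself. Weinberger and Shayevitz (2018) studied Boolean functions that equal the sign of their own lowest Fourier level, a linear analogue of this self-consistency.

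Zhang (2004) expressed optimality in terms of dependences that cancel. Kuncheva (2006) proved optimality for two binary attributes with equiprobable classes and equal class-conditional covariances, and Kuncheva and Hoare (2008) bounded the excess error for two binary attributes. Averaging uniformly over discrete problems goes back to Hughes (1968). Rish, Hellerstein, and Thathachar (2001) examined the Bayesian classifier on random problems by simulation.

We know of no earlier determination of the order of $\log G$, and no earlier lower bound of the form $2^{\Omega(a^2)}$ for concepts learned under the uniform distribution. Two of our devices are borrowed. Lemma 2 is the monotonicity argument for classification EM (Celeux & Govaert, 1992). Producing many concepts by adding freely weighted variables is familiar from the counting of threshold functions (Yajima & Ibaraki, 1965).

## 3. An example: comparing two numbers

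Describe a problem by

$$T(x)=P(x,+1)+P(x,-1),\qquad D(x)=P(x,+1)-P(x,-1).$$

For a function $g$ of the example, let $Eg$ be its uniform average, and let $E_jg$ be its uniform average with $x_j$ held fixed. Half the natural logarithm of the ratio of the two values of Expression 1 is the *score*

$$S=\sum_{j=1}^a\operatorname{artanh}\frac{E_jD}{E_jT}-(a-1)\operatorname{artanh}\frac{ED}{ET}.\tag{2}$$

The classifier predicts the sign of $S$, and the optimal prediction is the sign of $D$. Rescaling $P$ changes neither, so we do not normalize it.

For $0<\gamma\le1$, put $\psi(z)=\gamma^{-1}\operatorname{artanh}(\gamma z)$ and $\chi(z)=\psi(z)-z$. Both functions are odd and have nonnegative Taylor coefficients.

Let $x'_i=x_{m+i}$, and read the first $2m$ attributes as the digits of two numbers,

$$\alpha=\sum_{i=1}^mx_iv^{-i},\qquad\alpha'=\sum_{i=1}^mx'_iv^{-i}.$$

Take $T=1$ and $D=\gamma\operatorname{sign}(\alpha-\alpha')$, with $\operatorname{sign}0=0$. Setting $c_i(t)=(2t-v+1)v^{-i}$, Equation 2 becomes

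$$S/\gamma=2(\alpha-\alpha')+\Phi,\qquad\Phi=\sum_{i=1}^m\big[\chi(c_i(x_i))-\chi(c_i(x'_i))\big].$$

**Lemma 1.** *We have $(\alpha-\alpha')\Phi\ge0$. If $\alpha$ and $\alpha'$ share their first $J\ge1$ digits, then $|\Phi|\le v^{-3J}$.*

**Proof:** Since $\chi$ is superadditive on $[0,1)$, the terms after index $i$ have total absolute value at most

$$2\sum_{l>i}\chi\big((v-1)v^{-l}\big)\le2\chi(v^{-i}).$$

The second claim follows because $2\chi(z)\le z^3$ on $[0,\frac12]$. For the first, let $i$ be the first index at which the digits differ, say with $x_i>x'_i$. Term $i$ is the increment of $\chi$ over an interval of length at least $2v^{-i}$. As $\chi'$ increases with $|z|$, this increment is at least $2\chi(v^{-i})$. ∎

The classifier is therefore globally optimal on this problem, although the digits are dependent given the class. Section 5.2 shows that this survives, up to a small correction of the concept, when many more attributes are added with nearly arbitrary small weights.

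## 4. Local optimality

**Definition 1.** A *concept* is a function $f$ from examples to $\{\pm1\}$. We write $K_\gamma$ for the number of concepts for which the problem $T=1$, $D=\gamma f$ has $fS>0$ everywhere.

These are the concepts learned exactly from uniform examples whose labels are flipped with probability $(1-\gamma)/2$. The noise-free case is $\gamma=1$, where scores may be infinite.

**Definition 2.** A function is *additive* if it is a sum of functions of single attributes. The additive functions form a subspace $\mathcal L\subset\mathbb R^N$ of dimension $d=a(v-1)+1<N$. The orthogonal projection onto $\mathcal L$ is $\Pi g=\sum_jE_jg-(a-1)Eg$.

The tables $P(x_j,y)$ carry the same information as $(\Pi T,\Pi D)$. The score is additive, and by Sauer's (1972) lemma at most $(eN/d)^d$ concepts are signs of additive functions.

A uniform point of the simplex is, up to scale, a list of $2N$ independent exponential variables of mean one. Taking the minimum and the difference of each pair gives

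$$T=A+B,\qquad D=fB,$$

where $f$ is a uniformly random concept and the $A(x),B(x)$ are exponential of mean one, all independent. Equivalently, the $T(x)$ are independent gamma variables of shape two, and given $T$ the vector $D$ is uniform on $\prod_x[-T(x),T(x)]$. Each $S(x)$ is a nonconstant analytic function of $P$, so ties have probability zero. Hence

$$G=\sum_f\Pr\big[\,fS>0\text{ everywhere for the problem }(A+B,\,fB)\,\big].\tag{3}$$

We first check that the one half of Domingos and Pazzani persists, asymptotically, in the space of problems.

**Theorem 1.** *The fraction of the simplex on which the Bayesian classifier is locally optimal at a given example differs from $\frac12$ by at most $\sqrt{d\ln(eN/d)/(2N)}$.*

**Proof:** By symmetry the fraction is the same for all examples. It therefore equals $\frac12$ plus half the expectation of $E(f\operatorname{sign}S)$. For any family $H$ of concepts, the expectation of $\max_{h\in H}E(fh)$ is at most $\sqrt{2\ln|H|/N}$ (Massart, 2000). Apply this to the signs of additive functions, a family closed under negation. ∎

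A coin toss also achieves one half. Over all examples at once, however, the classifier's advantage over guessing is a rapidly growing factor.

## 5. Global optimality

### 5.1. An upper bound

**Theorem 2.** *Any measurable rule that selects a concept from the tables $P(x_j,y)$ is globally optimal on at most a fraction*

$$2^{-N}(4\sqrt e)^d\binom Nd^{1/2}$$

*of the simplex.*

**Proof:** Condition on $T$. The rule is then a function of $s=\Pi D$. For given $s$, it is optimal only if $D$ lies in one particular orthant, and hence in a box with sides $T(x)$. We bound the volume of the section of this box by $s+\mathcal L^\perp$, and then the volume of the possible values of $s$.

The Brascamp–Lieb inequality in the form of Ball (1989) gives the following. If unit vectors $u_x$ satisfy $\sum_xc\,u_xu_x^{\top}=I$, and the $J_x$ are intervals, then $\{z:\langle z,u_x\rangle\in J_x\text{ for all }x\}$ has volume at most $\prod_x|J_x|^c$.

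By symmetry, every coordinate vector projects onto $\mathcal L^\perp$ with squared length $c=1-d/N$. Taking the $u_x$ to be the normalized projections bounds the section by

$$\prod_x\big(T(x)/\sqrt c\,\big)^c\le e^{d/2}\prod_xT(x)^{1-d/N}.$$

The possible values of $s$ form the zonotope $\Pi\big(\prod_x[-T(x),T(x)]\big)$. Its volume is $2^d\sum_{|I|=d}|\Delta_I|\prod_{x\in I}T(x)$, where the $\Delta_I$ are the $d\times d$ minors of an orthonormal basis of $\mathcal L$ (Shephard, 1974). The Cauchy–Binet formula gives $\sum_I\Delta_I^2=1$, so $\sum_I|\Delta_I|\le\binom Nd^{1/2}$.

Multiplying the two volumes and dividing by $\prod_x2T(x)$ bounds the conditional probability of optimality by

$$2^{-N}(2\sqrt e)^d\sum_I|\Delta_I|\prod_{x\in I}T(x)^{1-d/N}\prod_{x\notin I}T(x)^{-d/N}.$$

A gamma variable of shape two has $r$th moment at most $2$ for $0\le r\le1$, and at most $1$ for $-1\le r\le0$. Taking expectations finishes the proof. ∎

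### 5.2. A lower bound

The next lemma finds a problem on which the classifier is exactly optimal near one on which it is almost optimal.

**Lemma 2.** *Fix functions $T$ and $W$ with $0<\gamma W\le T$, and let $S_g$ be the score of the problem $(T,\gamma gW)$. Let $\mathcal B$ be a nonempty set of concepts. Suppose that, for each $g\in\mathcal B$, all table entries are positive and every concept $h$ with $hS_g\ge0$ everywhere lies in $\mathcal B$. Then some $g\in\mathcal B$ has $gS_g>0$ everywhere.*

**Proof:** Let $P_h$ be the problem associated with $h$, and let $Q_h$ be the distribution that Expression 1 fits to it. Put $L(h,Q)=\sum_{x,y}P_h(x,y)\ln Q(x,y)$. By Gibbs' inequality, $Q_h$ is the unique maximizer of $L(h,\cdot)$ among distributions with conditionally independent attributes. Also,

$$L(h,Q_g)=\gamma\sum_xh(x)W(x)S_g(x)+\text{a term not involving }h.$$

Choose $g\in\mathcal B$ to maximize $L(g,Q_g)$. Any $h$ with $hS_g\ge0$ satisfies

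$$L(h,Q_h)\ge L(h,Q_g)\ge L(g,Q_g)\ge L(h,Q_h).$$

Thus $gS_g\ge0$ and $Q_h=Q_g$. If $S_g(x)=0$ for some $x$, we could obtain $h$ by flipping $g$ at $x$ alone. That changes the class prior, contradicting $Q_h=Q_g$. ∎

**Theorem 3.** *There is an absolute constant $C$ such that, for all $a,v\ge2$ and $0<\gamma\le1$, both $\log G$ and $\log K_\gamma$ are at least*

$$\tfrac1{24}a^2(v-1)\log v-Cav\log(av).$$

**Proof:** All implied constants in this proof are absolute. For $K_\gamma$, take $T=W=1$. For $G$, take $T=(A+B)/2$, $W=B$ and $\gamma=\frac12$. By Equation 3, $G$ is then the expected number of concepts $g$ with $gS_g>0$.

Let $J=\lfloor a/12\rfloor$ and $R=\lfloor v^J(av)^{-C_0}\rfloor$, where $C_0$ is a large constant. If $R=0$, the claimed bound is negative for a suitable $C$. It then holds because $K_\gamma\ge1$ (use a concept of one attribute) and $G\ge1$ (apply Lemma 2 to all concepts). So assume $R\ge1$, and set

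$$m=3J-2,\qquad\delta=v^{-m},\qquad\varepsilon=avR\delta,\qquad\theta=2v^J\varepsilon^2.$$

These satisfy $\varepsilon\le(av)^{1-C_0}$ and

$$4(av)^2\delta^2\le\theta\le(av)^{4-2C_0}\delta.\tag{4}$$

*Step 1: a family of concepts.* Fix a function $u_{2m+1}$ of attribute $2m+1$ that takes the values $\pm\delta/2$ as evenly as possible. For each $j>2m+1$, choose $u_j(1),\dots,u_j(v-1)$ freely from $\{0,\delta,\dots,(R-1)\delta\}$, and choose $u_j(0)$ to make their sum zero. There are at least $R^{(v-1)a/2}$ choices of $u$. With $\alpha,\alpha'$ as in Section 3, define

$$Z=\sum_{j>2m}u_j(x_j),\qquad\ell=\alpha-\alpha'+Z,\qquad f_u=\operatorname{sign}\ell.$$

Then $|Z|\le\varepsilon$ and $|2\ell|\ge\delta$. The mean $\mu=2E\ell$ satisfies $|\mu|\le\delta/v$.

When $-\delta/2\le\alpha+Z\le1-\delta/2$, the averages of $f_u$ and $2\ell$ over $\alpha'$ coincide. Otherwise they differ by at most $2\varepsilon$, and this case has probability at most $\varepsilon$. The corresponding statement holds for averages over $\alpha$. Fixing one attribute multiplies probabilities by at most $v$, so

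$$|E_jf_u-2E_j\ell|\le2v\varepsilon^2\le\theta\quad\text{for all }j.\tag{5}$$

Let $\mathcal B_u$ consist of the concepts that differ from $f_u$ on at most a fraction $\theta$ of the examples. These sets are disjoint. Indeed, for $u\ne u'$, Equation 5 gives $|E_jf_u-E_jf_{u'}|\ge2\delta-2\theta$ somewhere, whereas a common member would bound this difference by $4v\theta$.

*Step 2: scores on $\mathcal B_u$.* Call $u$ *typical* if, everywhere and for all $j$,

$$W\le2av,\qquad|E_jT-1|\le\theta,\qquad|E_j(f_uW)-E_jf_u|\le\theta.$$

When $T=W=1$, every $u$ is typical. In the random case, the first condition fails with probability at most $Ne^{-2av}$. The others concern $2av$ averages, each of variance at most $v/N\le v\delta^4$. By Chebyshev's inequality and Equation 4, each $u$ is typical with probability at least $\frac12$.

Let $u$ be typical and $g\in\mathcal B_u$. Then

$$E_j(gW)/E_jT=2E_j\ell+O(av^2\theta),$$

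and likewise with $E$ in place of $E_j$. On the digits, $2E_j\ell$ equals $c_i(x_i)+\mu$ or $-c_i(x'_i)+\mu$. On the other attributes it is $O(\varepsilon)$. All these ratios therefore have absolute value at most $1-1/(2v)$. In that range the table entries are positive, $\psi'\le2v$, and $\psi''=O(v^2)$.

Insert these estimates into Equation 2, use $\Pi\ell=\ell$ and $\chi(O(\varepsilon))=O(\varepsilon^3)$, and expand to first order in $\mu$. This gives

$$|S_g/\gamma-2\ell-\Phi|\le2|\mu|\sum_{i\ge1}\chi'\big((v-1)v^{-i}\big)+O(a^2v^3\theta).$$

Now $\chi'(z)\le z^2/(1-z^2)$. The term $i=1$ is at most $(v-1)^2/(2v-1)\le v/2-2/3$. For $i\ge2$ we have $(v-1)v^{-i}\le2^{-i}$, so the other terms total at most $4/45$. The sum is thus below $(v-1)/2$. For large $C_0$, Equation 4 yields

$$|S_g/\gamma-2\ell-\Phi|<\delta-\frac{\delta}{2v}.\tag{6}$$

*Step 3: applying Lemma 2.* If $|\alpha-\alpha'|>\varepsilon$, then $\ell\Phi\ge0$ by Lemma 1. If $\alpha$ and $\alpha'$ share their first $J$ digits, then $|\Phi|\le\delta/v^2\le\delta/(2v)$. In either case, Equation 6 gives $f_uS_g>0$.

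On every remaining example, there is a multiple $z\in(0,1)$ of $v^{-J}$ such that one of $\alpha,\alpha'$ lies in $[z-\varepsilon,z)$ and the other in $[z,z+\varepsilon)$. Such examples form a fraction at most $2v^J\varepsilon^2=\theta$.

Lemma 2 therefore applies to $\mathcal B_u$ for every typical $u$. Both $K_\gamma$ and $G$ are at least $\frac12R^{(v-1)a/2}$, and $\log R\ge\frac a{12}\log v-O(\log(av))$. ∎

**Corollary 1.** *For Boolean attributes, $K_\gamma=2^{\Theta(a^2)}$ and*

$$2^{-2^a+(1/24-o(1))a^2}\le V\le2^{-2^a+(1/2+o(1))a^2}.$$

*Among problems whose optimal rule is linearly separable, the Bayesian classifier is globally optimal on at most a fraction $2^{-(1/2-o(1))a^2}$ by volume.*

**Proof:** Combine Theorems 2 and 3 with Sauer's bound. Each concept is the optimal rule on a fraction $2^{-N}$ of the simplex, so Zuev's count gives the last claim. ∎

Under uniform noise-free sampling, conditional independence forces both classes to be product sets. The concept then depends on at most one attribute. Almost all the concepts counted by $K_1$ therefore violate the independence assumption.

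## 6. When is the upper bound attained?

We now fix $a$ and let $v\to\infty$. Implied constants in the asymptotic estimates may depend on $a$. Both constructions below arrange the first two attributes in the following way.

**Definition 3.** A *staircase* is a sequence of blocks that together list each value of attribute 1 and each value of attribute 2 once. A *1-block* contains only values of attribute 1, a *2-block* contains only values of attribute 2, and a *tie* contains $n$ values of each. The *balance* is the number of values of attribute 1 listed so far, minus the number for attribute 2. A function $f$ with values in $[-1,1]$ *follows* the staircase if it is $+1$ when the block of $x_1$ comes after that of $x_2$, and $-1$ when it comes before.

An example lies *on* a tie if both $x_1$ and $x_2$ belong to it. Let $b_i$ be the balance at tie $i$, and let $\beta_i$ be the mean of $f$ on that tie.

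**Lemma 3.** *Let $f$ follow a staircase, and put $F=\frac v2(E_1f+E_2f)$.*

*(a) On tie $i$, $F=n\beta_i-b_i$.*

*(b) Suppose $x_1$ and $x_2$ lie in different blocks, and let $b$ be the balance after the earlier one. Then $fF\ge b$ if that block is a 1-block, and $fF\ge-b$ if it is a 2-block. If it is tie $i$, then $fF\ge\frac n2(1-|\beta_i|)-|n\beta_i-b_i|$.*

*(c) $v^2Ef=\sum_i(n^2\beta_i-2nb_i)-\sum_{\text{1-blocks}}(b_{\rm after}^2-b_{\rm before}^2)$.*

**Proof:** Let $n_1,n_2$ count the values listed before a block. Then $vE_1f$ equals $2n_2-v$ in a 1-block and $2n_2+n(1+\beta_i)-v$ in tie $i$. Similarly, $vE_2f$ equals $v-2n_1$ in a 2-block and $v-2n_1-n(1-\beta_i)$ in tie $i$. Adding gives (a). It also gives (b), since the counts before the later block include all of the earlier block. For (c), sum $vE_1f$ over the values of attribute 1 in their listed order, and use $\sum_{t=0}^{v-1}(2t+1)=v^2$. ∎

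### 6.1. Two attributes

**Theorem 4.** *For fixed $a\ge2$, both $\log G$ and $\log K_\gamma$ are at least $(1-o(1))v\log v$. For $a=2$, $\log G=(1+o(1))v\log v$.*

**Proof:** Let $n=\lceil\sqrt v\ln v\rceil$. Alternate 1-blocks and 2-blocks, so that the balance moves between $n$ and $-n$. Stop after a 2-block that leaves between $n$ and $3n$ values of attribute 2. Finish with one 1-block and one 2-block.

By Lemma 3, the resulting concept has $f(E_1f+E_2f)\ge2n/v$ and $Ef=O(n^2/v^2)$. For $T=1$ and $D=\gamma f$,

$$S/\gamma=\psi(E_1f)+\psi(E_2f)-\psi(Ef).$$

Since $\psi$ is odd and $\psi'\ge1$, we get $fS/\gamma\ge n/v$ for large $v$. When $\gamma=1$, the score is $-\infty$ in the first and last blocks, where $f=-1$.

For the problem $(A+B,fB)$, every average in Equation 2 has at least $v$ terms. By Bernstein's inequality, with probability tending to one the score is everywhere within $O(\sqrt{\ln v/v})=o(n/v)$ of the score just computed for $\gamma=\frac12$.

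Blocks have at most $4n$ members, so assigning values to blocks yields at least $(v!/(4n)^v)^2=v^{(1-o(1))v}$ distinct concepts. This proves the lower bounds, using Equation 3 for $G$. Theorem 2 gives the matching upper bound for $a=2$. ∎

**Corollary 2.** *As $N\to\infty$ in any manner, $\log G$ and $\log K_\gamma$ are $\Theta(a^2v\log v)$, with absolute constants.*

**Proof:** Theorem 2 and Sauer's bound give the upper bounds. Theorem 3 gives the lower bounds once $a$ exceeds an absolute constant. Theorem 4 covers the finitely many smaller values of $a$. ∎

### 6.2. Many attributes

Two more lemmas are needed. The first converts approximate self-consistency into volume. Below, $\|\cdot\|$ is the Euclidean norm.

Call $(t,s)\in\mathcal L\times\mathcal L$ *consistent* if the score $S$ computed from $(T,D)=(t,s)$ has the following property: every concept $h$ with $hS\ge0$ satisfies $\|(t,s)-(2,\Pi h)\|\le\frac1{16}$.

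**Lemma 4.** *If an open set $\Omega$ consists of consistent pairs, then $G\ge2^{-O(d)}\operatorname{vol}(\Omega)$.*

**Proof:** For a fixed concept $h$, the vector $(\Pi(A+B),\Pi(hB))$ is log-concave with mean $(2,\Pi h)$. Its variance in the direction $(g,g')\in\mathcal L\times\mathcal L$ is $\|g\|^2+\|g+hg'\|^2$. Its covariance therefore has eigenvalues in $[\frac13,3]$.

An isotropic log-concave density on $\mathbb R^r$ is at least $2^{-O(r)}$ on the ball of radius $\frac19$ about the origin (Lovász & Vempala, 2007, Theorem 5.14). So our vector has density at least $2^{-O(d)}$ within $\frac1{16}$ of its mean.

Term $h$ of Equation 3 is the integral of this density over the pairs with $hS\ge0$. Every point of $\Omega$ is counted by some $h$. ∎

The second lemma says that sums of random weights are very evenly spread modulo one, even after a slight distortion. Let $\phi(z)=z-\lfloor z\rfloor-\frac12$. For fixed $k$, let $\mathcal E$ be the set of polynomials $\Gamma(z)=z+\eta(z)$, where $\eta(z)=\sum_{l=0}^k\eta_lz^l$ and $|\eta_l|\le v^{-l/2}$.

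**Lemma 5.** *Let $1\le r\le k$, and draw $r$ independent samples from the uniform distribution on $[0,1]$, each of size at least $v/(2k)$. With probability tending to one, the following holds for all $\Gamma\in\mathcal E$ and $|z|\le3$. The average of $\phi(\Gamma(z+\xi_1+\dots+\xi_r))$, over all choices of one point $\xi_i$ from each sample, is $O(v^{-r/2+1/8})$.*

**Proof:** We first show that, for independent uniform variables $U_i$, bounded $z$ and $l\le k$,

$$\mathbb E\,\phi(\Gamma(z+U_1+\dots+U_l))=O(v^{-l/2}).\tag{7}$$

The case $l=0$ is trivial. For $l\ge1$, by bounded convergence it suffices to treat smooth 1-periodic functions $\phi$ of mean zero, with a constant depending on $\phi$ only through $\sup|\phi|$.

Let $\phi_l$ be the $l$th periodic antiderivative of mean zero, and put $H_l(w,t)=\phi_l(w+\eta(t))$. Define operators

$$MH(w,t)=\int_0^1H(w+u,t+u)\,du,\qquad M_0H(w,t)=\int_0^1H(w,t+u)\,du.$$

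Integrating $\frac d{du}H_{l+1}(w+u,t+u)$ and using periodicity in $w$ gives $MH_l=(M_0-M)\partial_tH_{l+1}$. The operators commute, so

$$M^lH_0=(M_0-M)^l\partial_t^lH_l.$$

On bounded sets $\eta^{(i)}=O(v^{-i/2})$, so the chain rule gives $\partial_t^lH_l=O(v^{-l/2})$. The left side of Equation 7 is $M^lH_0(z,z)$, which proves the claim.

Now fix $\Gamma$ and $z$. Write each empirical measure as the uniform measure plus a centered part, and expand the product (Hoeffding, 1948). By Equation 7, a term with $l$ centered parts is the average over $l$ samples of a kernel that is centered in each variable and bounded by $O(v^{-(r-l)/2})$. Apply the Marcinkiewicz–Zygmund inequality to one sample at a time. Each application gains a factor $O(v^{-1/2})$, so the term has $L^\nu$ norm $O_\nu(v^{-r/2})$ for every fixed $\nu\ge2$. The claimed bound therefore fails with probability $O_\nu(v^{-\nu/8})$.

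This argument allows any constant term in $\Gamma$. Take a union bound over a grid of mesh $v^{-k}$ for $z$ and the coefficients, including shifts of the constant term by $\pm Cv^{-k}$ for a large constant $C$. The grid has polynomial size. On $[0,r]$, every $\Gamma(z+\cdot)$ lies between two grid functions that differ by $O(v^{-k})$. Monotonicity of the floor function extends the bound to all $\Gamma$ and $z$. ∎

**Theorem 5.** *For every fixed $a\ge2$,*

$$\frac{a^2}2-9a\le\liminf_{v\to\infty}\frac{\log G}{v\log v}\le\limsup_{v\to\infty}\frac{\log G}{v\log v}\le\frac{a(a-1)}2.$$

**Proof:** The upper bound follows from Theorem 2. For the lower bound, Theorem 4 lets us assume $a>18$. Take $\gamma=\frac12$, and set

$$k=a-2,\qquad n=\lceil v^{1/8}\rceil,\qquad p=n/v,\qquad q=p^2\sim v^{-7/4},\qquad\rho=v^{-k/2+1/8}.$$

Call attributes $3,\dots,a$ *free*. They will receive random weights and decide the class on $k$ ties of a staircase. The thresholds on these ties will be placed so as to cancel the nonlinearity of $\psi$.

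*Step 1: weights.* Split the values of each free attribute into $k$ groups whose sizes differ by at most one. Give every value an independent uniform number $\xi_j(x_j)\in[0,1]$. Call the draw $\xi$ *regular* if both of the following hold:

- The conclusion of Lemma 5 holds for every choice of $k-1$ or $k$ free attributes and one group from each.
- Every group's empirical distribution function is within $v^{-1/4}$ of the uniform one.

For large $v$, regular draws have probability at least $\frac12$. Fix one.

Let $\lambda=(\lambda_{jg})$ range over a small fixed ball about the point $\lambda^0_{jg}=g/(k(k+1))$, where $g=1,\dots,k$. For $x_j$ in group $g$, put $\omega_j=\xi_j(x_j)+\lambda_{jg}$, and let $Z=\sum_{j\ge3}\omega_j$. The total shift $\Lambda=Z-\sum_j\xi_j$ stays in a compact subinterval of $(0,1)$.

In the *limit model*, the groups are equiprobable and the $\xi_j$ are independent uniform variables, independent of the groups. Let $\beta_i^0\in(-1,1)$ be the mean of $\operatorname{sign}(Z-i)$ in that model at $\lambda^0$, for $i=1,\dots,k$.

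*Step 2: the staircase.* Use $k$ ties, at nonzero balances $b_i=n\beta_i^0+O(1)$.

- If $b_i>0$, precede tie $i$ by a 2-block down to balance $-2n$ and a 1-block up to $b_i$.
- If $b_i<0$, precede it by a 1-block up to $2n$ and a 2-block down to $b_i$.
- After the last tie, go up to $2n$ and down to $-1$. Then alternate between $1$ and $-1$ until a last block ends at $0$.

By Lemma 3(c), every function that follows this staircase has mean $O(q)$. Let $\mu$ be the mean of the one that equals $-1$ on all ties.

*Step 3: thresholds.* Let $\tau=\psi^{-1}$, and let $\tau_k$ be its Taylor polynomial of degree $k$ at zero. Let $Y$ be the sum of $k-1$ independent copies of $\omega_3$, with $x_3$ uniform. Put $w=\mu+q(2\mathbb EY-1)=O(q)$. Define a polynomial $\Gamma$ by the identity

$$\mu+2q\big(\mathbb E\,\Gamma(\omega+Y)-\tfrac12\big)=\tau_k(w+2q\omega).\tag{8}$$

On polynomials of degree at most $k$, averaging over $Y$ is triangular, with unit diagonal and bounded entries. So $\Gamma$ exists and is unique. If $\tau_k$ were the identity, $\Gamma$ would be the identity too. Since $\tau(z)=z+O(z^3)$, the coefficient of $z^l$ in $\Gamma(z)-z$ is $O(q^{\max(2,l-1)})$. Hence $\Gamma\in\mathcal E$ for large $v$.

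Let $z_i=i+O(q^2)$ solve $\Gamma(z_i)=i$. Let $f$ follow the staircase, and on tie $i$ let it equal $v^k(Z-z_i)$ clipped to $[-1,1]$. Then $f$ depends continuously on $\lambda$. Each tie has probability $q$, so the average of $f$ over $x_1,x_2$ is

$$\mu+2q\,\mathbb E_\zeta\lfloor\Gamma(Z+\zeta)\rfloor,\qquad\zeta\text{ uniform on }[-v^{-k},v^{-k}].\tag{9}$$

*Step 4: choosing the shifts.* We impose $k^2$ equations on the $k^2$ unknowns $\lambda_{jg}$. The first $k(k-1)$ say that $\omega_3,\dots,\omega_a$ have the same first $k$ moments. The remaining $k$ say that, on tie $i$,

$$\psi(E_1f)+\psi(E_2f)=(a-1)\psi(Ef)-kw-2qz_i.\tag{10}$$

By Lemma 3(a), the left side is $2p(\beta_i-b_i/n)$ times a divided difference of $\psi$, which is continuous and at least one. The right side is $O(q)$. Thus Equation 10 takes the form $\beta_i-\beta_i^0+o(1)=0$. In this form the system is continuous in $\lambda$, and it converges uniformly to the corresponding system of the limit model, which vanishes at $\lambda^0$.

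That zero is nondegenerate, for three reasons.

1. By the Vandermonde determinant, the first $k$ moments of the shifts of attribute $j$ are local coordinates for those shifts. They are related to the moments of $\omega_j$ by an invertible triangular map.
2. When these moments agree for all $j$, another invertible triangular map takes them to the first $k$ moments of $\Lambda$.
3. In the limit model,
$$\Pr[Z\le i]=\frac1{k!}\sum_{l=0}^{i-1}(-1)^l\binom kl\,\mathbb E(i-l-\Lambda)^k.$$
The polynomials $1,(1-\Lambda)^k,\dots,(k-\Lambda)^k$ form a basis in degree at most $k$. So $(\beta_i)$ is an invertible affine function of the moments of $\Lambda$.

By Brouwer's theorem, a nondegenerate zero persists under uniformly small continuous perturbations. Fix a solution $\lambda=\lambda^0+o(1)$. For it, $\beta_i=\beta_i^0+o(1)$.

*Step 5: a ball of consistent pairs.* Apply Lemma 5 to Expression 9, with $r=k-1$ and with $r=k$. Equality of the moments and Equation 8 give, for each free $j$,

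$$E_jf=\tau(w+2q\omega_j)+O(q\rho\sqrt v),\qquad Ef=E\,\tau(w+2q\omega_j)+O(q\rho).$$

Let $s=s(\xi)$ be the additive function with $E_js=E_jf$ for $j=1,2$, and

$$E_js=\tau(w+2q\omega_j)+\kappa_j\quad\text{for free }j.\tag{11}$$

Here the constants $\kappa_j=O(q\rho)$ are chosen to make all the means equal to $Ef$.

For any function $g$,

$$\|\Pi g\|\le2\sqrt N\sum_j\sqrt{E(E_jg)^2},\qquad|E_jg|\le\sqrt{v/N}\,\|g\|.\tag{12}$$

Since $\sqrt N=v^{k/2+1}$, we obtain $\|\Pi f-s\|=O(q\rho\sqrt{vN})=O(v^{-1/8})$.

Let $(t,s')$ be within $v^{-2}$ of $(2,s)$. By Equation 12, its conditional averages are within $O(q\rho)$ of those of $(2,s)$. Its score therefore satisfies

$$2S=\psi(E_1f)+\psi(E_2f)-(a-1)\psi(Ef)+kw+2qZ+O(q\rho).$$

Off the ties, Lemma 3(b) shows that the sum of the first two terms has the sign of $f$ and absolute value at least $2/v$. The other terms are $O(q)=o(1/v)$. On tie $i$, Equation 10 gives $2S=2q(Z-z_i)+O(q\rho)$. Hence a concept $h$ with $hS\ge0$ can differ from $f$ only on a tie $i$, and only where $|Z-z_i|\le C\rho$ for a constant $C$.

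At such a point, $\lfloor\Gamma(Z+2C\rho)\rfloor>\lfloor\Gamma(Z-2C\rho)\rfloor$. By Lemma 5, this event has probability $O(\rho)$, and probability $O(\rho\sqrt v)$ given any one free attribute. So $E_j|h-f|=O(q\rho\sqrt v)$ for free $j$. For $j=1,2$, the quantity $E_j|h-f|$ is $O(p\rho)$ on a fraction $kp$ of the values and zero elsewhere. Equation 12 now gives

$$\|\Pi(h-f)\|=O\big(q\rho\sqrt{vN}+p^{3/2}\rho\sqrt N\big)=O(v^{-1/8}).$$

For large $v$, every pair within $v^{-2}$ of $(2,s(\xi))$ is therefore consistent.

*Step 6: counting the balls.* Equation 11 gives $\psi(E_js)=w+2q\omega_j+O(q\rho)$. Suppose $\|s(\xi)-s(\xi')\|\le1$, and take two values in the same group. Subtracting cancels $w$ and the shift. By Equation 12, the difference of their $\xi$ entries agrees with the difference of their $\xi'$ entries to within

$$O\big(\sqrt{v/N}/q+\rho\big)=O(v^{5/4-k/2}).$$

For fixed $\xi'$, such draws $\xi$ lie in a set of probability at most $\big(O(v^{5/4-k/2})\big)^{kv-k^2}$. Regular draws have probability at least $\frac12$. A maximal 1-separated set of points $s(\xi)$ therefore has at least $v^{(k/2-5/4-o(1))kv}$ members.

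The corresponding balls of radius $v^{-2}$ are disjoint, and each has volume $\pi^dv^{-4d}/d!=v^{-(5+o(1))av}$. By Lemma 4,

$$\liminf_{v\to\infty}\frac{\log G}{v\log v}\ge k\Big(\frac k2-\frac54\Big)-5a\ge\frac{a^2}2-9a.\qquad∎$$

## 7. Conclusions and future work

The volume result of Domingos and Pazzani extends from a single example to entire problems. The region of global optimality is doubly exponentially small in the number of attributes, but it exceeds the region of a fixed guess by a factor $2^{\Theta(a^2v\log v)}$. For two many-valued attributes, and in the limit of many such attributes, the leading term of this exponent is the best attainable from the tables $P(x_j,y)$. Conjunctions and disjunctions turn out to be a vanishing part of what the classifier learns exactly.

Some constants remain undetermined. For Boolean attributes we have shown only that the coefficient of $a^2$ in $\log G$ lies asymptotically between $1/24$ and $1/2$, and that in $\log K_\gamma$ between $1/24$ and $1$. Theorem 5 suggests that the first is $1/2$, but its staircase requires attributes with many values. We have also assumed two classes and exact marginals. Extensions to more classes and to finite training sets are open.

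## References

Ball, K. (1989). Volumes of sections of cubes and related problems. *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, 251–260.

Celeux, G., & Govaert, G. (1992). A classification EM algorithm for clustering and two stochastic versions. *Computational Statistics & Data Analysis, 14*, 315–332.

Domingos, P., & Pazzani, M. (1997). On the optimality of the simple Bayesian classifier under zero-one loss. *Machine Learning, 29*, 103–130.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics, 19*, 293–325.

Hughes, G. F. (1968). On the mean accuracy of statistical pattern recognizers. *IEEE Transactions on Information Theory, 14*, 55–63.

Jaeger, M. (2003). Probabilistic classifiers and the concepts they recognize. *Proceedings of the Twentieth International Conference on Machine Learning*.

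Kuncheva, L. I. (2006). On the optimality of Naïve Bayes with dependent binary features. *Pattern Recognition Letters, 27*, 830–837.

Kuncheva, L. I., & Hoare, Z. S. J. (2008). Error-dependency relationships for the Naïve Bayes classifier with binary features. *IEEE Transactions on Pattern Analysis and Machine Intelligence, 30*, 735–740.

Lovász, L., & Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms, 30*, 307–358.

Massart, P. (2000). Some applications of concentration inequalities to statistics. *Annales de la Faculté des Sciences de Toulouse, 9*, 245–303.

Rish, I., Hellerstein, J., & Thathachar, J. (2001). *An analysis of data characteristics that affect naive Bayes performance* (Research Report RC21993). IBM.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A, 13*, 145–147.

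Shephard, G. C. (1974). Combinatorial properties of associated zonotopes. *Canadian Journal of Mathematics, 26*, 302–321.

Weinberger, N., & Shayevitz, O. (2018). Self-predicting Boolean functions. arXiv:1801.04103.

Yajima, S., & Ibaraki, T. (1965). A lower bound of the number of threshold functions. *IEEE Transactions on Electronic Computers, EC-14*, 926–929.

Zhang, H. (2004). The optimality of naive Bayes. *Proceedings of the Seventeenth International FLAIRS Conference*.

Zhang, H., Ling, C. X., & Zhao, Z. (2000). The learnability of naive Bayes. *Advances in Artificial Intelligence*, Lecture Notes in Computer Science 1822, 432–441.

Zuev, Yu. A. (1989). Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. *Soviet Mathematics Doklady, 39*, 512–513.
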